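# A CHERNOFF-SAVAGE THEOREM WITH CORRECTED SCORES AND A MATCHING LOWER BOUND FOR ALL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Consider two samples of comparable size from continuous distributions, and a score function $J$. Let $w_k$ be $2^{-k/2}$ times the variation of $J$ at distance about $2^{-k}$ from the ends of $(0,1)$. If
$$\sum_k w_k\,[\log(e+1/w_k)]^{-1/2}<\infty,$$
then a linear rank statistic with corrected scores is asymptotically normal about the Chernoff-Savage centering. This holds under the local hypotheses of Pyke and Shorack, or when $J$ is locally absolutely continuous and the sample fractions converge. The series condition is strictly weaker than their tail condition and than Hoeffding's. If the series diverges, then after $dJ$ is multiplied by a suitable smooth function arbitrarily close to 1, no estimator of the centering is $N^{1/2}$-consistent at all smooth pairs of distributions. The worst-case minimax risk for given $\{w_k\}$ is also found, up to constants, at every sample size.

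**1. Introduction.** Two independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are drawn from continuous distribution functions (df) $F$ and $G$. Put $N=m+n$. We assume throughout that $\lambda_N=m/N$ lies in a fixed interval $[\lambda_*,1-\lambda_*]$ with $\lambda_*>0$. The letters $c,C$ stand for positive constants that depend at most on $\lambda_*$. With $F_m,G_n$ the empirical df's, set
$$H=\lambda_NF+(1-\lambda_N)G,\qquad H_N=\lambda_NF_m+(1-\lambda_N)G_n,\qquad K=FH^{-1},\qquad \hat K_N=F_mH_N^{-1}.$$
Both $K$ and $\hat K_N$ are taken to be 0 for $t\le0$ and 1 for $t\ge1$. Then $F=K(H)$, and $K$ has Lipschitz constant at most $1/\lambda_*$. Let $R_{Ni}$ count the $X$'s among the $i$ smallest observations, so that $\hat K_N(t)=R_{Ni}/m$ for $i=\lceil Nt\rceil$. A *linear rank statistic* is a sum $m^{-1}\sum_i c_{Ni}R_{Ni}$ with nonrandom coefficients.

Write $\tau(t)=\max\{0,\min(t,1-t)\}$. Let $J$ have locally bounded variation on $(0,1)$, and let $\nu=-dJ$. We always suppose that $\int\tau\,d|\nu|<\infty$. Since $|K(t)-t|\le C\tau(t)$ on $[0,1]$, the centering of Chernoff and Savage (1958) may be written
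$$\int J(H)\,dF=\int_0^1J\,dt+\theta_N(\nu),\qquad \theta_N(\nu)=\int_0^1[K(t)-t]\,d\nu(t). \tag{1.1}$$
Thus a Chernoff-Savage theorem says that a linear rank statistic estimates $\theta_N(\nu)$ with an asymptotically normal error of order $N^{-1/2}$.

Pyke and Shorack (1968) derive such theorems from the 2-sample empirical process $L_N=N^{1/2}(\hat K_N-K)$. They treat the coefficients $c_{Ni}$ as separate from $\nu$, and their tail condition involves only the size of $|\nu|$. This raises the question studied here: how large may $|\nu|$ be if the coefficients are chosen as well as possible?

The known conditions are conveniently compared by means of
$$I_k=\{t:2^{-k-1}<\tau(t)\le2^{-k}\},\qquad w_k=2^{-k/2}|\nu|(I_k),\qquad k\ge1. \tag{1.2}$$
The growth condition of Chernoff and Savage makes $w_k$ decrease geometrically. Pyke and Shorack require $\int q\,d|\nu|<\infty$ for a weight $q$ that is monotone near each endpoint and has square-integrable reciprocal; compare Govindarajulu, LeCam and Raghavachari (1967). By Hölder's inequality this forces $\sum w_k^{2/3}<\infty$.

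Hájek (1968) treats differences of monotone, locally absolutely continuous, square-integrable functions, which corresponds to $\sum w_k^2<\infty$. He centers at the expectation, however, and leaves open whether (1.1) may be used. Hoeffding (1973) shows that it may if $\int\tau^{1/2}d|\nu|<\infty$, that is, if $\sum w_k<\infty$. These two papers also cover regression problems, which we do not.

Hoeffding's is the weakest condition on the size of $|\nu|$ that we know of for the centering (1.1). The same integral governs $L^1$-convergence of the quantile process (Beare and Kaji (2026a)). For later work on 2-sample processes see Aly, Csörgő and Horváth (1987) and Beare and Kaji (2026b).

The answer lies strictly between the conditions of Hoeffding and Hájek. Put $\ell(v)=\log(e+1/v)$ and $\Psi(v)=v\,\ell(v)^{-1/2}$, with $\Psi(0)=0$. The condition is
$$\sum_{k=1}^\infty\Psi(w_k)<\infty. \tag{1.3}$$
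For example, if $w_k=k^{-1}(\log k)^{-p}$ for large $k$, then Hoeffding's condition requires $p>1$, while (1.3) requires $p>\frac12$.

Under (1.3) and the usual local hypotheses, Theorem 4.1 gives a Chernoff-Savage theorem with the usual variance, for coefficients that do not depend on $F$ and $G$. When (1.3) fails, Theorem 5.1 gives a smooth $\psi$, as close to 1 as we please, such that every estimator of $\theta_N(\psi\nu)$ fails to be $N^{1/2}$-consistent at some fixed smooth pair $F,G$. Hence (1.3) is the weakest sufficient condition that depends only on the order of magnitude of $|\nu|$. We do not assert that it is necessary for each individual $\nu$.

Two general devices are borrowed. The correction inverts a Gaussian smoothing on a bounded band of frequencies. This is the deconvolution kernel of Stefanski and Carroll (1990); Zhou and Li (2019), who trace the idea to Kolmogorov, use such an inversion to reduce the bias of functionals of a normal mean. The lower bounds use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Informally, these devices apply because each $I_k$ acts like one coordinate of a normal means problem, the unknown mean being a displacement of $H$ on $I_k$.

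Section 2 studies the mean and variance of $\hat K_N$. The corrected process is introduced in Section 3, and the limit theorem is proved in Section 4. Section 5 contains the converse, and Section 6 the minimax risk.

We shall use the following elementary facts. The functions $\Psi(v)$ and $\Psi(v)/v$ increase, and $\Psi(2v)\le3\Psi(v)$. Also
$$\Psi(v)\le1\quad\text{implies}\quad v\le2,\quad v^2\le3\Psi(v),\quad v^2e^{\ell(v)/2}\le C\Psi(v). \tag{1.4}$$
Finally, for any nonnegative $u_k$,
$$\sum_{k,l}\min(2^{-k},2^{-l})\,2^{k/2}u_k\,2^{l/2}u_l=\sum_{k,l}2^{-|k-l|/2}u_ku_l\le6\sum_ku_k^2. \tag{1.5}$$

**2. Mean and variance of the 2-sample empirical process.** Let $Z$ be standard normal, with df $\Phi$ and density $\varphi$, and set
$$h_N(t)=[\tau(t)/N]^{1/2},\qquad \eta_N(t)=N^{-1/2}\tau(t)^{5/6}+N^{-2/3}\tau(t)^{1/3}+N^{-1}.$$
The first lemma shows that in the tails $E\hat K_N$ is nearly a Gaussian smoothing of $K$, of a width that does not depend on $F$ and $G$.

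LEMMA 2.1. *For all continuous $F,G$ and all real $t$,*
$$|E\hat K_N(t)-EK(t+h_N(t)Z)|\le C\eta_N(t).$$

PROOF. Only $0<t<1$ needs attention. After applying $H$ to the observations we may suppose that $H(x)=x$ on $[0,1]$ and $F=K$. Reflecting the observations about $\frac12$ changes $K(t)$ to $1-K(1-t)$, and does the same to $\hat K_N$ up to an error of $1/m$. So we may suppose that $t\le\frac12$. Write $h=h_N(t)$ and $i=\lceil Nt\rceil\le N-1$.

Let $\xi$ be the $i$th smallest of the observations other than $X_1$. The rank of $X_1$ is at most $i$ exactly when $X_1<\xi$. Hence $E\hat K_N(t)=EK(\xi)$. As $K$ is Lipschitz, it suffices to bound
$$\int|P[\xi\le x]-P[t+hZ\le x]|\,dx. \tag{2.1}$$
Now $[\xi\le x]=[S(x)\ge i]$, where $S(x)$ counts the observations other than $X_1$ that do not exceed $x$. It is a sum of independent indicators, each with mean at most $x/\lambda_*$. For $0\le x\le1$ we have $ES(x)=Nx-F(x)$, and so
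$$|ES(x)-i-N(x-t)|\le2,\qquad 0\le Nx-\operatorname{Var}S(x)\le1+CNx^2. \tag{2.2}$$

Put $p=\max(1,Nt)^{1/2}$. If $x=t\pm yp/N\in[0,1]$ and $y\ge4$, then $|ES(x)-i|\ge yp/2$ and $\operatorname{Var}S(x)\le2yp^2$. Bernstein's inequality therefore gives
$$P[N|\xi-t|>yp]\le Ce^{-cy},\qquad y\ge0. \tag{2.3}$$
If $Nt\le1$, then $h\le1/N$, and (2.3) shows that (2.1) is at most $C/N$.

Suppose that $Nt>1$, so that $h=p/N$, and put $\epsilon=t+1/p$. We claim that
$$\int|P[\xi\le t+hy]-\Phi(y)|\,dy\le C\epsilon^{1/3}. \tag{2.4}$$
By (2.3) the integral is bounded, so $\epsilon$ may be assumed small. By (2.3) again, the range $|y|>\epsilon^{-1/3}$ contributes at most $C\epsilon^{1/3}$. On the remaining range $x=t+hy=t(1+y/p)$ with $|y|/p\le\epsilon^{2/3}$. Hence (2.2) gives
$$\operatorname{Var}S(x)=p^2[1+O(\epsilon^{2/3})],\qquad ES(x)-i=p[y+O(\epsilon)].$$
By the Berry-Esseen theorem, the normal approximation to $S(x)$ has error at most $C[\operatorname{Var}S(x)]^{-1/2}\le C\epsilon$. Also $|\Phi(ay)-\Phi(y)|\le C|a-1|$ for $a$ near 1. So the integrand is $O(\epsilon^{2/3})$ on this range, which proves (2.4). Thus (2.1) is at most $Ch\epsilon^{1/3}\le C\eta_N(t)$. □

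The next lemma is a form of the variance inequality of Hájek (1968). We include a short proof.

LEMMA 2.2. *For every finite signed measure $\rho$ on the line,*
$$N\operatorname{Var}\int\hat K_N\,d\rho\le C\iint\min\{\tau(s)+N^{-1},\tau(t)+N^{-1}\}\,d|\rho|(s)\,d|\rho|(t).$$

PROOF. Up to an additive constant the integral is $T/m$, where $T=\sum c_iR_{Ni}$ and $c_i=\rho((i-1)/N,i/N]$. Let $T^{(j)}$ be the value of $T$ when the $j$th observation is replaced by an independent copy. The inequality of Efron and Stein (1981), in the form given by Steele (1986), states that $\operatorname{Var}T\le\frac12\sum_jE(T-T^{(j)})^2$.

Let $r_j$ and $r_j'$ be the old and new ranks of that observation. The replacement alters $R_{Ni}$ only if $\min(r_j,r_j')\le i<\max(r_j,r_j')$, and then by at most 1. Hence
$$|T-T^{(j)}|\le|a(r_j)-a(r_j')|,\qquad a(r)=\sum_i|c_i|\,(1_{[r\le i]}-i/N).$$
The ranks $r_j$ and $r_j'$ have the same law, and $r_1,\dots,r_N$ is a permutation of $1,\dots,N$. Therefore
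$$\operatorname{Var}T\le2\sum_{r=1}^Na(r)^2=2N\sum_{i,j}|c_ic_j|\Big[\frac{\min(i,j)}N-\frac{ij}{N^2}\Big].$$
The bracket does not exceed $\min\{\tau(i/N),\tau(j/N)\}$. □

**3. The corrected 2-sample empirical process.** Fix a real, even Schwartz function $\gamma$ with integral 1 whose Fourier transform $\hat\gamma$ vanishes outside $[-1,1]$. For $M\ge\frac12$ let $\kappa_M$ have Fourier transform $\hat\gamma(u/M)e^{u^2/2}$. Then $\kappa_M$ is real and even, has integral 1, and satisfies
$$(\kappa_M*\varphi)(z)=M\gamma(Mz),\qquad\int(1+|z|)|\kappa_M(z)|\,dz\le Ce^{M^2}. \tag{3.1}$$
For the inequality, note that $(1+z^4)|\kappa_M(z)|\le\|\hat\kappa_M\|_1+\|\hat\kappa_M^{(4)}\|_1\le CM^5e^{M^2/2}$.

Let $k_N=\lfloor\log_2N\rfloor-1$, so that $\tau>1/N$ on $I_k$ for $k\le k_N$. Given numbers $M_k\ge\frac12$, define
$$\tilde K_N(t)=\int\hat K_N(t+zh_N(t))\,\kappa_{M_k}(z)\,dz\quad(t\in I_k),\qquad\tilde L_N=N^{1/2}(\tilde K_N-K), \tag{3.2}$$
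and
$$\tilde T_N=\sum_{k\le k_N}\int_{I_k}[\tilde K_N(t)-t]\,d\nu(t). \tag{3.3}$$
This is a linear rank statistic, because additive constants are multiples of $R_{NN}=m$. The omitted sets $I_k$ cause a nonrandom error:
$$\Big|N^{1/2}[\tilde T_N-\theta_N(\nu)]-\sum_{k\le k_N}\int_{I_k}\tilde L_N\,d\nu\Big|\le Cb_N,\qquad b_N=\sum_{k>k_N}(N2^{-k})^{1/2}w_k. \tag{3.4}$$
Observe that $b_N\le C\sup_{k>k_N}w_k$.

LEMMA 3.1. *For every $\mathcal S\subset\{1,\dots,k_N\}$ and all continuous $F,G$,*
$$E\Big[\sum_{k\in\mathcal S}\int_{I_k}\tilde L_N\,d\nu\Big]^2\le C\Big(\sum_{k\in\mathcal S}\frac{w_k}{M_k}\Big)^2+C\sum_{k\in\mathcal S}w_k^2e^{2M_k^2}.$$

PROOF. Let $t\in I_k$ with $k\le k_N$, and put $t'=t+zh_N(t)$. Since $h_N(t)\le\tau(t)$,
$$\tau(t')\le(1+|z|)\tau(t),\qquad\eta_N(t')\le(1+|z|)\eta_N(t),\qquad|h_N(t')-h_N(t)|\le|z|/N. \tag{3.5}$$
Lemma 2.1 thus gives
$$|E\hat K_N(t')-EK(t+h_N(t)(z+Z))|\le C(1+|z|)\eta_N(t).$$
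Integrate against $\kappa_{M_k}$ and use (3.1). It follows that $E\tilde K_N(t)$ is within $Ce^{M_k^2}\eta_N(t)$ of $\int K(t+yh_N(t)/M_k)\gamma(y)\,dy$. The latter is within $Ch_N(t)/M_k$ of $K(t)$. Hence
$$|E\tilde L_N(t)|\le C2^{-k/2}\big(M_k^{-1}+e^{M_k^2}\delta_k\big),\qquad\delta_k=2^{-k/3}+(2^k/N)^{1/6}.$$
Since $\sum_{k\le k_N}\delta_k^2\le C$, the Cauchy-Schwarz inequality gives the stated bound for the square of the mean.

For the variance, apply Lemma 2.2 to the image of $\sum_{k\in\mathcal S}1_{I_k}(t)\kappa_{M_k}(z)\,dz\,d\nu(t)$ under $(t,z)\mapsto t'$. By (3.5), $\tau(t')+1/N\le(2+|z|)2^{-k}$. So (3.1) bounds the variance by $C$ times the left side of (1.5), with $u_k=w_ke^{M_k^2}$ for $k\in\mathcal S$ and $u_k=0$ otherwise. □

We now balance the two terms. Let $r>0$ satisfy $\sum_{k\le k_N}\Psi(w_k/r)\le1$, and take
$$M_k=\tfrac12\,\ell(w_k/r)^{1/2}, \tag{3.6}$$
with $M_k=1$ if $w_k=0$. Then $w_k/M_k=2r\Psi(w_k/r)$. By (1.4), also $w_k^2e^{2M_k^2}\le Cr^2\Psi(w_k/r)$. Lemma 3.1 becomes
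$$E\Big[\sum_{k\in\mathcal S}\int_{I_k}\tilde L_N\,d\nu\Big]^2\le Cr^2\sum_{k\in\mathcal S}\Psi(w_k/r). \tag{3.7}$$

**4. A Chernoff-Savage theorem.** In this section (1.3) is assumed. We use (3.6) with $r=\max\{1,\sum_k\Psi(w_k)\}$. Then $\sum_k\Psi(w_k/r)\le1$, and the $M_k$ do not depend on $N$.

For the limit theory, fix $F,G$ and let $\lambda_N\to\lambda_0$. Put $H_0=\lambda_0F+(1-\lambda_0)G$ and $K_0=FH_0^{-1}$. Let $a_0=K_0'$ where the derivative exists, and $a_0=0$ elsewhere.

ASSUMPTION 4.1. $\lambda_N\to\lambda_0$, and at least one of the following holds:

(i) $K_0$ is differentiable a.e. $|\nu|$, and $\lambda_N=\lambda_0+O(N^{-1/2})$;

(ii) $K_0$ is continuously differentiable on $(0,1)$;

(iii) $\nu$ is absolutely continuous.

Alternative (i) is the local hypothesis of Theorem 5.1 of Pyke and Shorack, and (ii) follows from that of their Theorem 4.1. Alternative (iii) places no restriction on $F$ and $G$.

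LEMMA 4.1. *Put $Q_N(t,y)=N^{1/2}[K(t+yN^{-1/2})-K(t)]$. Under Assumption 4.1, every subsequence has a further subsequence along which, for $|\nu|$-almost every $t$, $Q_N(t,y_N)\to a_0(t)y$ whenever $y_N\to y$.*

PROOF. The $Q_N$ are uniformly Lipschitz in $y$, so it suffices to treat each fixed rational $y$. We have $K=K_0(p_N)$, where
$$p_N(t)=H_0H^{-1}(t)=t+(\lambda_0-\lambda_N)[FH^{-1}(t)-GH^{-1}(t)].$$
The function $p_N(t)-t$ vanishes at 0 and 1, and has Lipschitz constant at most $C|\lambda_N-\lambda_0|$. So the points $p_N(t)$ and $p_N(t+yN^{-1/2})$ tend to $t$ and differ by $yN^{-1/2}[1+o(1)]$.

In case (i) both points are within $O(N^{-1/2})$ of $t$, and we expand $K_0$ at $t$. In case (ii) we use the mean value theorem.

In case (iii), note that for large $N$ the maps $a\mapsto a(p_N)p_N'$ are isometries of $L^1(0,1)$. They tend to the identity on continuous functions, and hence on all of $L^1$. Thus $K'\to a_0$ in $L^1$. By continuity of translation, $Q_N(t,y)=\int_0^yK'(t+uN^{-1/2})\,du$ tends to $a_0(t)y$ in $L^1(dt)$. A diagonal subsequence converges a.e. for all rational $y$. □

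Write $F_m=F+m^{-1/2}U_m(F)$ and $G_n=G+n^{-1/2}V_n(G)$. We use the Skorokhod versions of Pyke and Shorack (1968, Lemma 2.1). For these, $U_m$ and $V_n$ converge uniformly, almost surely, to independent Brownian bridges $U_0$ and $V_0$. Then
$$W_N=\lambda_N^{1/2}U_m(FH^{-1})+(1-\lambda_N)^{1/2}V_n(GH^{-1})$$
converges uniformly, almost surely, to $W_0=\lambda_0^{1/2}U_0(FH_0^{-1})+(1-\lambda_0)^{1/2}V_0(GH_0^{-1})$. The usual limit of $L_N$ is
$$L_0=\lambda_0^{-1/2}U_0(K_0)-a_0W_0.$$
The correction does not change this limit.

LEMMA 4.2. *Under Assumption 4.1, $\int_{I_k}\tilde L_N\,d\nu\to_p\int_{I_k}L_0\,d\nu$ for each $k$.*

PROOF. For $0<s<1$ put $u_s=HH_N^{-1}(s)$. As in the basic identity of Pyke and Shorack,
$$\hat K_N(s)=K(u_s)+m^{-1/2}U_m(K(u_s)),\qquad|u_s-s+N^{-1/2}W_N(u_s)|\le1/N. \tag{4.1}$$
Take $s=t+zh_N(t)$. Then $N^{1/2}(u_s-t)\to z\tau(t)^{1/2}-W_0(t)$. Along a subsequence given by Lemma 4.1, we therefore have almost surely, for $|\nu|$-almost all $t$ and all $z$,
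$$N^{1/2}[\hat K_N(t+zh_N(t))-K(t)]\to L_0(t)+a_0(t)\tau(t)^{1/2}z.$$
By (4.1), and since $\hat K_N=K$ outside $(0,1)$, the left side is bounded by $C(1+\|U_m\|_\infty+\|V_n\|_\infty+|z|)$. Integrate against $\kappa_{M_k}(z)\,dz\,d\nu(t)$ and use dominated convergence. The term linear in $z$ vanishes because $\kappa_{M_k}$ is even. Every subsequence thus has a further subsequence that converges almost surely to the stated limit. □

THEOREM 4.1. *Suppose that $\sum\Psi(w_k)<\infty$, and let $\tilde T_N$ be the linear rank statistic* (3.3).

(a) *$NE[\tilde T_N-\theta_N(\nu)]^2\le Cr^2$ for all $N$ and all continuous $F,G$.*

(b) *Under Assumption 4.1, $N^{1/2}[\tilde T_N-\theta_N(\nu)]$ converges in law to $N(0,\sigma_0^2)$, where*
$$\sigma_0^2=\iint E[L_0(s)L_0(t)]\,d\nu(s)\,d\nu(t)\ge0 \tag{4.2}$$
*and the integral converges absolutely.*

PROOF. (a) Combine (3.4) and (3.7), noting that $w_k\le2r$.

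(b) Since $a_0$ is bounded, $|E[L_0(s)L_0(t)]|\le C\min\{\tau(s),\tau(t)\}$. By (1.4), $\sum w_k^2<\infty$. So (1.5) shows that (4.2) converges absolutely. It also shows that $\sum_k\int_{I_k}L_0\,d\nu$ converges in mean square, to a $N(0,\sigma_0^2)$ variable.

In (3.4) we have $b_N\to0$. For fixed $j$, Lemma 4.2 applies to the terms with $k\le j$. By (3.7), the sum over $j<k\le k_N$ has second moment at most $Cr^2\sum_{k>j}\Psi(w_k/r)$, uniformly in $N$. Let $N\to\infty$ and then $j\to\infty$. □

REMARK. The correction cannot be omitted from part (a). Let $w$ satisfy (1.3) with $\sum w_k=\infty$, and put
$$\nu_w=\sum_{k\ge1}2^{k/2}w_k\,\delta_{2^{-k}}, \tag{4.3}$$
where $\delta_x$ is the unit mass at $x$. Take $m=n$, $F(x)=x+\frac12\operatorname{dist}(x,\{1,\frac12,\frac14,\dots\})$ and $G(x)=2x-F(x)$ on $[0,1]$. By Lemma 2.1, the uncorrected sum $\sum_{k\le k_N}\int_{I_k}L_N\,d\nu_w$ has mean $(2\pi)^{-1/2}\sum_{k\le k_N}w_k+O(1)$. By Lemma 2.2 its variance is bounded. It therefore tends to infinity in probability.

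**5. A lower bound for all estimators.** We perturb the uniform distribution on *cells* $\Delta_k=(2^{-k-2},2^{-k+1})$. Distinct cells whose indices are congruent modulo 3 are disjoint.

Fix a $C^\infty$ function $\beta$ with compact support in $(\frac14,2)$ that equals 1 on $[\frac13,\frac32]$, and put $A=\pi e^{3/2}\|\beta'\|_2$. Fix also two $C^\infty$ functions $\chi_1,\chi_2$ with values in $[0,1]$ that vanish outside $[\frac13,\frac32]$. We require that $\chi_1=1$ on $[\frac25,\frac65]$, that $\chi_2=1$ on $[\frac34,1]$, and that $\chi_2=0$ on $(-\infty,\frac12]$. Let $\chi$ denote either one.

Take $k$, sample sizes $(m,n)$, an integer $d\ge1$, a phase $\alpha$, and $0<\epsilon\le\frac14$. For $B\in\{0,\dots,d\}$ put
$$\omega=A(dN2^k)^{1/2},\qquad s=\pi B/\omega,\qquad D(x)=\epsilon\omega^{-1}\chi(2^kx)\cos(\omega x-\alpha),$$
and define on $\Delta_k$
$$F(x)=x+s\beta(2^kx)+(1-\lambda_N)D(x),\qquad G(x)=x+s\beta(2^kx)-\lambda_ND(x). \tag{5.1}$$
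Both $2^ks$ and $2^k/\omega$ are at most $\pi A^{-1}(d2^k/N)^{1/2}$. Hence there is an absolute $c_0>0$ such that
$$d2^k\le c_0\epsilon^2N \tag{5.2}$$
implies $2^ks\le\frac14$, $|F'-1|\le2\epsilon$ and $|G'-1|\le2\epsilon$. When (5.1) and (5.2) hold we call the cell *tuned to $N$*.

The pairs of df's used below are given by (5.1) on a family of disjoint cells, and by $F(x)=G(x)=x$ elsewhere on $[0,1]$. Each cell has its own parameters, and different cells may be tuned to different sample sizes.

Let $\Pi_0$ and $\Pi_1$ be the binomial$(d,\frac12)$ law conditioned on even and on odd values respectively. Their moments of order less than $d$ agree, since $\sum_B(-1)^B\binom dBB^l=0$ for $l<d$.

LEMMA 5.1. *Let $\Delta_k$ be tuned to $N$, and hold fixed everything except its parameter $B$. At sample size $N$ the following hold.*

(a) *Outside $\Delta_k$ the function $K$ does not depend on $B$. On $\Delta_k$,*
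$$N^{1/2}[K(t)-t]=(-1)^B\,\frac{(1-\lambda_N)\epsilon}{A(d2^k)^{1/2}}\;\chi(2^k(t-s))\cos(\omega t-\alpha).$$

(b) *The two laws of the observations obtained by drawing $B$ from $\Pi_0$ and from $\Pi_1$ differ by at most $e^{-d}$ in total variation.*

PROOF. (a) On $\Delta_k$ we have $H(x)=x+s\beta(2^kx)$. This is a bijection of $\Delta_k$ that translates the support of $D$ by $s$. So $K(t)-t=(F-H)(H^{-1}(t))=(1-\lambda_N)D(t-s)$ on $\Delta_k$, and $K$ is unaffected elsewhere. Now use $\omega s=\pi B$.

(b) Put $g(x)=2^k\beta'(2^kx)$. When $B=0$, both densities equal 1 wherever $g\ne0$. Hence the likelihood ratio with respect to $B=0$ is
$$\Lambda_s=\prod_i[1+sg(X_i)]\prod_j[1+sg(Y_j)],$$
and under $B=0$ we have $E[\Lambda_s\Lambda_{s'}]=(1+2^k\|\beta'\|_2^2\,ss')^N$.

Let $\mu_l$ be the difference between the $l$th moments of $s$ under the two priors. Then $\mu_l=0$ for $l<d$, and $|\mu_l|\le(\pi d/\omega)^l$ for all $l$. The difference of the two averaged likelihood ratios therefore has second moment
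$$\sum_l\binom Nl(2^k\|\beta'\|_2^2)^l\mu_l^2\le\sum_{l\ge d}\frac{(e^{-3}d)^l}{l!}\le\sum_{l\ge d}e^{-2l}\le2e^{-2d}.$$
The total variation distance is at most half the square root of this. □

Suppose that finitely many cells $\Delta_k$, $k\in\mathcal S$, are tuned to $N$, and that their parameters $B_k$ are drawn independently, each from its $\Pi_0$ or its $\Pi_1$. Change the priors one cell at a time, conditioning on the other $B$'s. By part (b), any two such assignments of priors give laws of the observations whose total variation distance is at most
$$\sum_{k\in\mathcal S}e^{-d_k}. \tag{5.3}$$

DEFINITION 5.1. $\mathbf C_\epsilon$ is the class of functions that are continuous on $[0,1]$, are $C^\infty$ on $(0,1)$, equal 1 at both endpoints, and differ from 1 by at most $\epsilon$.

If $\epsilon<1$ and $F,G$ have densities in $\mathbf C_\epsilon$, then $K$ is continuously differentiable on $[0,1]$ for every value of $\lambda_N$. Such pairs satisfy all the smoothness hypotheses of Pyke and Shorack. An *estimator* is any measurable function of the two samples.

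THEOREM 5.1. *Suppose that $\sum\Psi(w_k)=\infty$. Fix $0<\epsilon<\frac12$ and a sequence of sample sizes with $N\to\infty$. There exist $\psi\in\mathbf C_\epsilon$ and a subsequence $\{N_j\}$ with the following property. For every sequence of estimators $\hat\theta_N$ there is a fixed pair $F,G$ with densities in $\mathbf C_\epsilon$ for which*
$$N^{1/2}|\hat\theta_N-\theta_N(\psi\nu)|\to_p\infty\qquad\text{along }\{N_j\}.$$

PROOF. Put $w_k^-=2^{-k/2}|\nu|(2^{-k-1},2^{-k}]$, and let $w_k^+$ be the same quantity for the reflection of $\nu$ about $\frac12$. Then $\Psi(w_k)\le3\Psi(w_k^-)+3\Psi(w_k^+)$. Reflecting both $\nu$ and the observations only changes the sign of $\theta_N$. So we may assume that $\sum\Psi(w_k^-)$ diverges over one residue class modulo 3. Only indices $k\ge2$ in this class with $w_k^->0$ will be used. The construction proceeds in stages $j=1,2,\dots$.

*The cells of stage $j$.* Put $\epsilon_j=\epsilon/(2j)$ and $\Gamma_j=2^{j+3}A/(\lambda_*\epsilon_j^2)$. Choose $0<\delta<1$ so that
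$$2^j(\Gamma_j+1)\sup_{0<v\le\delta}v^2/\Psi(v)\le2^{-j},$$
and put $v_k=\min(w_k^-,\delta)$. The series $\sum\Psi(v_k)$ still diverges, and its terms are at most 1. Hence there are disjoint finite sets $\mathcal S_{ji}$, $1\le i\le2^j$, lying beyond all indices used earlier, with
$$\Gamma_j\le\sum_{k\in\mathcal S_{ji}}\Psi(v_k)\le\Gamma_j+1.$$
Let $\mathcal S_j$ be their union, and put $d_k=\lceil2\ell(v_k)\rceil$ for $k\in\mathcal S_j$. Since $e^{-d_k}\le v_k^2$ and $d_k\le4\ell(v_k)$,
$$\sum_{k\in\mathcal S_j}e^{-d_k}\le2^{-j},\qquad\sum_{k\in\mathcal S_{ji}}w_k^-d_k^{-1/2}\ge\Gamma_j/2. \tag{5.4}$$
Tune these cells, using $\chi_1$ and $\epsilon_j$, to one sample size $N_j>N_{j-1}$ from the given sequence. We take $N_j$ large enough for (5.2) and for (5.6) below.

*The phases and the multiplier.* For $k\in\mathcal S_j$ choose a $C^\infty$ function $\zeta_k$, supported in $2^{-k}[\frac25,\frac65]$, with $|\zeta_k|\le1$ and $\int\zeta_k\,d\nu\ge\frac122^{k/2}w_k^-$. One of the phases $\alpha_k=0,\pi/2$ gives
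$$\int\zeta_k(t)\cos^2(\omega_kt-\alpha_k)\,d\nu(t)\ge\tfrac142^{k/2}w_k^-.$$
By adding $\pi$ to $\alpha_k$ if necessary, we also get $\int\chi_1(2^kt)\cos(\omega_kt-\alpha_k)\,d\nu(t)\ge0$. Define
$$\psi(t)=1+\epsilon_j\zeta_k(t)\cos(\omega_kt-\alpha_k)\quad\text{on }\Delta_k,$$
and $\psi=1$ off the cells. Then
$$\int\chi_1(2^kt)\cos(\omega_kt-\alpha_k)\psi(t)\,d\nu(t)\ge\tfrac14\epsilon_j2^{k/2}w_k^-. \tag{5.5}$$
The cells accumulate only at 0, and $\epsilon_j\to0$. So $\psi\in\mathbf C_\epsilon$, and $F',G'\in\mathbf C_\epsilon$ for every choice of the $B_k$.

*The functional.* Let $N=N_j$ and $k\in\mathcal S_j$. In Lemma 5.1(a), replace $\chi_1(2^k(t-s))$ by $\chi_1(2^kt)$. This changes the right side by at most $CN^{-1/2}$. Hence $\Delta_k$ contributes $(-1)^{B_k}y_k$ to $N^{1/2}\theta_N(\psi\nu)$, apart from an error of at most $CN^{-1/2}|\nu|(\Delta_k)$, where $y_k$ does not depend on the $B$'s. Our remaining requirement on $N_j$ is that these errors satisfy
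$$CN_j^{-1/2}\sum_{k\in\mathcal S_j}|\nu|(\Delta_k)\le1. \tag{5.6}$$
By (5.5), $y_k\ge\lambda_*\epsilon_j^2w_k^-/(4Ad_k^{1/2})$. By (5.4), it follows that $\sum_{k\in\mathcal S_{ji}}y_k\ge2^j$ for each $i$.

*The prior.* Independently for each $j$, draw $i_j$ uniformly from $\{0,\dots,2^j\}$. Then draw the $B_k$ independently, from $\Pi_0$ if $k\in\mathcal S_{ji}$ with $i\le i_j$, and from $\Pi_1$ for the other $k\in\mathcal S_j$. This defines a random pair $F,G$.

Fix $j$, let $N=N_j$, and condition on all $B_k$ with $k\notin\mathcal S_j$. The contribution to $\theta_N(\psi\nu)$ from outside the cells of stage $j$ is then constant. So there are numbers $z_i$ with $z_i-z_{i-1}\ge2^{j+1}$ such that
$$|N^{1/2}\theta_N(\psi\nu)-z_i|\le1\qquad\text{when }i_j=i.$$
Let $P_i$ be the conditional law of the observations given $i_j=i$. The events $E_i=[\,|N^{1/2}\hat\theta_N-z_i|<2^j\,]$ are disjoint. By (5.3) and (5.4),
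$$\frac1{2^j+1}\sum_iP_i(E_i)\le\frac1{2^j+1}\sum_iP_0(E_i)+2^{-j}\le2^{1-j}.$$
Consequently the prior mean of
$$P_{F,G}\big[N_j^{1/2}|\hat\theta_{N_j}-\theta_{N_j}(\psi\nu)|<2^j-1\big]$$
is at most $2^{1-j}$. These bounds are summable. So the probabilities tend to 0 for almost every pair $F,G$ drawn from the prior. □

COROLLARY 5.1. *Fix a sequence of sample sizes with $N\to\infty$ and $\lambda_N\to\lambda_0$, and fix $0<\epsilon<\frac12$. The following are equivalent.*

(a) $\sum\Psi(w_k)<\infty$.

(b) *For each bounded Borel $\psi$ there are linear rank statistics $T_N$ such that $N^{1/2}[T_N-\theta_N(\psi\nu)]$ has a centered normal limit whenever Assumption 4.1 holds.*

(c) *For each $\psi\in\mathbf C_\epsilon$ there are estimators with $\hat\theta_N-\theta_N(\psi\nu)=O_p(N^{-1/2})$ at every pair with densities in $\mathbf C_\epsilon$.*

PROOF. Since $\Psi(2v)\le3\Psi(v)$, condition (1.3) passes from $\nu$ to $\psi\nu$. So (a) implies (b) by Theorem 4.1. The pairs in (c) satisfy Assumption 4.1(ii), so (b) implies (c). Theorem 5.1 shows that (c) implies (a). □

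The classical growth condition is $|J|\le\text{const}\cdot\tau^{-1/2+\delta}$ with $\delta>0$. For monotone scores we can now say how far it may be relaxed.

COROLLARY 5.2. *Consider monotone $J$ satisfying*
$$J(t)=O\big(\tau^{-1/2}\,[\log(1/\tau)]^{-1}\,[\log\log(1/\tau)]^{-p}\big)\qquad\text{as }\tau=\tau(t)\to0. \tag{5.7}$$
*If $p>\frac12$, Theorem 4.1 applies to every such $J$. If $p\le\frac12$, then for given sample sizes and $0<\epsilon<\frac12$ there is such a $J$, strictly monotone, square-integrable and $C^\infty$, for which no estimator of $\int J(H)\,dF$ is $N^{1/2}$-consistent at all pairs with densities in $\mathbf C_\epsilon$.*

PROOF. Monotonicity and (5.7) give $w_k=O(k^{-1}(\log k)^{-p})$. Hence $\Psi(w_k)=O(k^{-1}(\log k)^{-p-1/2})$, which is summable if $p>\frac12$.

For $p\le\frac12$, take a smooth $J_0$ with $J_0'<0$ that is bounded near 1 and equals the function inside the $O$ near 0. Its $w_k$ are at least a constant multiple of $k^{-1}(\log k)^{-p}$ for large $k$, so (1.3) fails. Apply Theorem 5.1 and let $J'=\psi J_0'$. □

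In particular, the recentering that Hájek asked about can be impossible for every choice of scores, and for every other statistic as well.

**6. The minimax risk.** The same function $\Psi$ determines the attainable accuracy at a fixed sample size. Define
$$\mathcal R_N(\nu)=\inf_{\hat\theta}\ \sup_{F,G}\ N^{1/2}E|\hat\theta-\theta_N(\nu)|,$$
over all estimators and all continuous $F,G$. Let $r_N$ be the root of
$$\sum_{k\le k_N}\Psi(w_k/r_N)=1, \tag{6.1}$$
with $r_N=0$ if these $w_k$ all vanish. Recall $b_N$ from (3.4). Recall also the measure $\nu_w$ of (4.3), which has the same sequence $\{w_k\}$ as $\nu$.

THEOREM 6.1. *For every $\nu$ and all sample sizes,*
$$\mathcal R_N(\nu)\le C(r_N+b_N),\qquad\mathcal R_N(\nu_w)\ge c(r_N+b_N).$$
*The upper bound is achieved by a linear rank statistic.*

PROOF. The upper bound follows from (3.4) and (3.7) with $r=r_N$. If $r_N=0$, use $\tilde T_N=0$.

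Write $\mathcal R=\mathcal R_N(\nu_w)$. Suppose that two priors give laws of the observations within total variation distance $\frac12$. Suppose also that $N^{1/2}\theta_N\le z$ under the first and $N^{1/2}\theta_N\ge z+y$ under the second. Then under one of them any estimator errs by at least $N^{-1/2}y/2$ with probability at least $\frac14$. Hence $\mathcal R\ge y/8$.

We first apply this to single pairs. For $1/N\le a\le\frac12$, compare the uniform pair with
$$F(x)=x+(1-\lambda_N)D(x),\qquad G(x)=x-\lambda_ND(x),\qquad D(x)=(4Na)^{-1/2}(a-|x-a|)^+.$$
Here $|D'|\le\frac12$ and $\int D'^2=1/(2N)$. So the likelihood ratio has second moment at most $e^{1/2}<2$, and the total variation distance is at most $\frac12$. The two values of the functional are 0 and $(1-\lambda_N)\int D\,d\nu_w$. The choices $a=2^{-k}$ with $k\le k_N$, and $a=2^{-k_N-1}$, give
$$\max_{k\le k_N}w_k\le C\mathcal R,\qquad b_N\le C\mathcal R. \tag{6.2}$$

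Now let $r_N>0$, and consider only those $k\le k_N$ with $w_k>0$. Put $v_k=w_k/r_N$ and $d_k=\lceil4\ell(v_k)\rceil\le5\ell(v_k)$. By (1.4) and (6.1),
$$\sum e^{-d_k}\le e^{-2}\sum v_k^2\le3e^{-2}<\tfrac12,\qquad r_N=\sum w_k\,\ell(v_k)^{-1/2}\le5^{1/2}\sum w_kd_k^{-1/2}. \tag{6.3}$$
If $k$ violates (5.2) with $\epsilon=\frac14$, then $d_k^{-1/2}\le C(2^k/N)^{1/2}$. By (6.2), all such $k$ together contribute at most $C\mathcal R$ to the last sum.

Split the other indices into residue classes modulo 3. For one class, tune its cells to $N$ with $\chi_2$, $\epsilon=\frac14$ and $\alpha_k=\omega_k2^{-k}$. The only possible atoms of $\nu_w$ in $\Delta_k$ are $2^{-k}$ and $2^{-k-1}$. At these points $\chi_2(2^k(t-s))$ equals 1 and 0 respectively. By Lemma 5.1(a),
$$N^{1/2}\theta_N(\nu_w)=\frac{1-\lambda_N}{4A}\sum(-1)^{B_k}w_kd_k^{-1/2},$$
the sum being over the class. Draw all the $B_k$ from $\Pi_0$, or all from $\Pi_1$. By (5.3) and (6.3), the resulting laws are within distance $\frac12$. So each class also contributes at most $C\mathcal R$ to the last sum in (6.3). Thus $r_N\le C\mathcal R$. □

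COROLLARY 6.1. *For all large $N$, the supremum of $\mathcal R_N(-dJ)$ over monotone $J$ with $\int_0^1J^2\le1$ lies between two constant multiples of $(\log N/\log\log N)^{1/2}$.*

PROOF. Write $L=k_N$. For monotone $J$ and $t\le\frac12$, we have $|J|\ge|J(t\pm)|$ throughout one of the intervals $(t/2,t)$ and $(t,3t/2)$. Hence $tJ(t\pm)^2\le2\int_{t/2}^{3t/2}J^2$. A similar bound holds near 1. It follows that $\sum w_k^2\le C$ and $b_N\le C$.

If $r_N\le L^{1/4}$, the upper bound is immediate. Otherwise $\ell(w_k/r_N)\ge c\log L$ for all $k$, and (6.1) gives
$$r_N\le C(\log L)^{-1/2}\sum_{k\le L}w_k\le C(L/\log L)^{1/2}.$$

For the lower bound, take $w_k=(6L)^{-1/2}$ for $k\le L$ and $w_k=0$ otherwise. The monotone function $J(t)=\nu_w[t,1)$ has $\int J^2\le1$ by (1.5). From $\Psi(w_k/r_N)=1/L$ we get $w_k/r_N\ge1/L$. Hence $r_N\ge(L/6)^{1/2}[\log(e+L)]^{-1/2}$, and Theorem 6.1 applies. □
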